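\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\LARGE \bf The optimal dimension-free error exponent for deterministic tracking of a linearly moving convex optimal set with sector-bounded gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A gradient algorithm with a double integrator can track a linearly varying optimal point at a geometric rate whenever the gradient lies in a sector $[m,L]$. We determine how much of this survives when the minimizers form a closed convex set and the sector bound refers to the nearest minimizer. Let $\kappa=L/m>1$ and $\beta=\frac1\pi\arccos\frac{\kappa-1}{\kappa+1}$. The best dimension-free root mean square error that a deterministic first-order algorithm can guarantee over $N$ steps is of order $N^{-\beta}$, up to a factor $\log N$. The lower bound holds in every dimension $n\ge 3N$, and the upper bound is given by an integrator of fractional order just below $1+\beta$. We also consider time-invariant linear recursions of order $r$ with scalar coefficients and arbitrary initial conditions. Their best worst-case steady-state error is positive and decays exponentially in $r$, and every such recursion with a double integrator fails already in the plane.
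\end{abstract}

\section{INTRODUCTION}
An online optimization algorithm can remove its steady-state error by including a model of the motion of the optimum \cite{BCZ,BVS}. Wu, Petersen, Ugrinovskii and Shames \cite{WPUS} applied this idea to possibly nonconvex costs whose gradient lies in a sector $[m,L]$ and whose optimal point has a constant unknown velocity. Their algorithm contains a double integrator and converges globally with rate $\sqrt{(\kappa-1)/(\kappa+1)}$, where $\kappa=L/m$. Later papers give rate bounds for linear algorithms on quadratic costs with more general motions \cite{WPS,VSB1}, and a synthesis method for strongly convex costs \cite{VSB2}. These rate results all require a unique optimal point.

For a static cost, uniqueness can be dropped at no price. Gradient descent keeps its rate when conditions of sector type are imposed relative to the nearest point of a convex set of minimizers \cite{GE}. For time-varying costs without strong convexity, the guarantees in \cite{MBD,KMT} bound the asymptotic error but do not make it zero. We therefore ask how far the result of \cite{WPUS} can be extended to convex sets of minimizers.

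The problem is to follow the set $\arg\min_{x\in\mathbb R^n}f(x,t)$, $t=0,1,\dots$, using one gradient per time step. We write $P_C$ for the Euclidean projection onto $C$.

\begin{definition}\label{def:class}
For $L>m>0$, the class $\mathscr G_{m,L}$ consists of the costs $f(x,t)=\tilde f(x-at)$, where $a\in\mathbb R^n$, $\tilde f$ is continuously differentiable, and there is a nonempty closed convex set $C$ such that, for all $z\in\mathbb R^n$ and $y=z-P_Cz$,
\begin{equation}\label{sector}
\big(my-\nabla\tilde f(z)\big)^T\big(Ly-\nabla\tilde f(z)\big)\le0 .
\end{equation}
\end{definition}

By (\ref{sector}), $\tilde f$ is constant on $C$ and increases strictly from $P_Cz$ to any $z\notin C$. Thus the optimal set at time $t$ is $C+at$. The class in \cite{WPUS} is the case in which $C$ is a point and $\tilde f$ is twice differentiable. We ask for one derivative only, so that costs such as the squared distance to a disk are included. As in \cite{WPUS}, no Lipschitz constant is prescribed for the gradient. Throughout,
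\begin{equation}\label{beta}
q=\frac{\kappa-1}{\kappa+1},\quad \theta=\arcsin q,\quad
\beta=\frac{\arccos q}{\pi}=\frac12-\frac\theta\pi .
\end{equation}

We show that on $\mathscr G_{m,L}$ the optimal dimension-free root mean square error of deterministic algorithms decays as a power of time, with exponent exactly $\beta$. No linear recursion of finite order with scalar coefficients has zero steady-state error for all costs and initial conditions. However, an integrator of any fractional order strictly between $1$ and $1+\beta$ gives zero steady-state error in mean square. We are not aware of earlier bounds of either kind for this problem.

Condition (\ref{sector}) can be read as a relative error in the gradient of a squared distance. For static problems, relative errors were analyzed in the frequency domain in \cite{Gannot}, and \cite{VG} shows that a fixed relative error rules out the usual accelerated rates. Our upper bounds use a multiplier of Zames--Falb type \cite{ZF}. Loops of constant phase go back to Bode \cite{Bode}, and their approximation by interlaced poles and zeros is standard \cite{Oust}. Our lower bounds use a resisting oracle \cite{NY}, the interpolation method of \cite{GE}, and the argument of Helson and Szeg\H{o} on the angle between past and future \cite{HS}.

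Section \ref{sec2} fixes the performance measures and proves two preliminary lemmas. The main results and their proofs are in Section \ref{sec3}. Section \ref{sec4} works out the case $\kappa=3$, and Section \ref{sec5} concludes.

\section{Background and Preliminary Results}\label{sec2}
Given iterates $x(t)$, we write
\begin{gather*}
z(t)=x(t)-at,\quad p(t)=P_Cz(t),\quad y(t)=z(t)-p(t),\\
d(t)=\|y(t)\|,\qquad u(t)=\tfrac{2}{m+L}\nabla_xf(x(t),t).
\end{gather*}
Thus $d(t)$ is the distance from $x(t)$ to the current optimal set. Completing the square puts (\ref{sector}) in the equivalent form
\begin{equation}\label{disk}
\|u(t)-y(t)\|\le q\,d(t).
\end{equation}
Since $C$ is convex, we also have
\begin{equation}\label{proj}
y(s)^T\big(p(t)-p(s)\big)\le0\quad\text{for all }s,t\ge0 .
\end{equation}

\subsection{Gradient Method}
For $x(t+1)=x(t)-u(t)$, inequality (\ref{disk}) gives
\[
d(t+1)\le\|z(t+1)-p(t)\|\le q\,d(t)+\|a\| .
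\]
Hence $\limsup_t d(t)\le(\kappa+1)\|a\|/2$ on all of $\mathscr G_{m,L}$. Equality holds for $\tilde f(z)=m\|z\|^2/2$.

\subsection{Double Integrator Method}
The algorithm of \cite{WPUS} is\footnote{In the arXiv version, Theorem 1 of \cite{WPUS} prints the last coefficient as $1/(m+L)$. The formula $\gamma=(1-\rho^2)/m$ derived in its proof gives $2/(m+L)$, which we use.}
\begin{align}\label{source}
x(t+1)={}&2x(t)-x(t-1)-\tfrac2L\nabla_xf(x(t),t)\nonumber\\
&+\tfrac{2}{m+L}\nabla_xf(x(t-1),t-1).
\end{align}
On the class considered there, $d(t)\to0$ with R-convergence rate $\sqrt q$.

\subsection{Preliminary Results}
Fix a speed bound $V>0$. The root mean square error is
\[
\varepsilon_N=\Big(\frac1N\sum_{t=1}^Nd(t)^2\Big)^{1/2},
\]
and we call $\limsup_{N\to\infty}\varepsilon_N$ the steady-state error.

\begin{definition}
A deterministic first-order algorithm chooses $x(t+1)$ as an arbitrary function of $x(s)$, $f(x(s),s)$ and $\nabla_xf(x(s),s)$ for $s\le t$. It may depend on $n,m,L,V$ and $N$. We put
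\[
E_N=\sup_{n}\ \inf_{\text{algorithms}}\ \sup_f\ \varepsilon_N ,
\]
where $x(0)=0$ and $f$ ranges over the costs in $\mathscr G_{m,L}$ on $\mathbb R^n$ with $0\in C$ and $\|a\|\le V$.
\end{definition}

Sequences are zero for $t<0$. A power series in $\zeta$ acts on them by convolution, so that $\zeta$ is the unit delay. We write $\Delta=1-\zeta$ and use principal branches for fractional powers. An integral without limits is the mean over $|\zeta|=1$.

\begin{definition}\label{def:lin}
A linear recursion of order $r\ge1$ is a rule
\begin{equation}\label{lin}
(Ax)(t)+(Bu)(t)=0,\qquad t\ge r,
\end{equation}
where $A(\zeta)$ and $B(\zeta)$ are real scalar polynomials of degree at most $r$ with $A(0)=1$ and $B(0)=0$. It has a double integrator if $\Delta^2$ divides $A$. Its worst-case steady-state error is the supremum of $\limsup_N\varepsilon_N$ over all $n$, all $f\in\mathscr G_{m,L}$ with $\|a\|\le V$, and all $x(0),\dots,x(r-1)$. We let $S_r$ be the infimum of this quantity over $A$ and $B$.
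\end{definition}

The first lemma adapts \cite[Corollary 1]{GE} to the sector bound.

\begin{lemma}\label{lem:interp}
Let $C$ be nonempty, closed and convex. Let $z_1,\dots,z_k\notin C$ be distinct, put $y_i=z_i-P_Cz_i$, and suppose that $\|u_i-y_i\|<q\|y_i\|$. Then there is a continuously differentiable $\tilde f$ which satisfies (\ref{sector}), vanishes on $C$, and has
\[
\tilde f(z_i)=\tfrac{m+L}4\|y_i\|^2,\qquad \nabla\tilde f(z_i)=\tfrac{m+L}2u_i .
\]
\end{lemma}
\begin{proof}
Put $w_i=u_i-y_i$. Choose $\epsilon>0$ and disjoint closed balls centered at the $z_i$ such that $\|w_i\|+\epsilon\le q\dist(z,C)$ on the $i$th ball. Let $\chi_i$ be smooth and supported in that ball, with $0\le\chi_i\le1$ and $\chi_i(z_i)=1$. For $\delta>0$, set
\[
\phi_i(z)=\delta\chi_i(z)\arctan\big(w_i^T(z-z_i)/\delta\big).
\]
Then $\phi_i(z_i)=0$, $\nabla\phi_i(z_i)=w_i$, and
$\|\nabla\phi_i\|\le\|w_i\|+\frac\pi2\delta\|\nabla\chi_i\|\le\|w_i\|+\epsilon$ for small $\delta$. The gradient of $\frac12\dist(z,C)^2$ is $z-P_Cz$. Therefore
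\[
\tilde f(z)=\tfrac{m+L}2\Big(\tfrac12\dist(z,C)^2+\sum_i\phi_i(z)\Big)
\]
has the stated properties.
\end{proof}

The second lemma is the Helson--Szeg\H{o} argument \cite{HS} for a power weight. Put $\tau=\theta/\pi\in(0,\frac12)$ and $\Delta^{-\tau}=\sum_{k\ge0}h_k\zeta^k$. The $h_k$ are positive and of order $k^{\tau-1}$, so they are square summable.

\begin{lemma}\label{lem:angle}
Let $\lambda$ be a nonzero scalar sequence supported in $\{1,\dots,t\}$, and let $g=\Delta^{-\tau}\lambda$. Then
\begin{equation}\label{angle}
(1-q^2)\sum_{j>t}g_j^2<q^2\sum_{j\le t}g_j^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $\Lambda$ and $G=\Delta^{-\tau}\Lambda$ be the generating functions of $\lambda$ and $g$. For $|\zeta|=1$, $\zeta\ne1$, put $\phi=2\tau\arg\Delta$, so that $|\phi|<\theta$. The function
\[
e^{i\phi}G=\overline{\Delta^{-\tau}}\,\Lambda=\Lambda\sum_{k\ge0}h_k\zeta^{-k}
\]
has no Fourier coefficients of index greater than $t$. Hence $G$ and $(1-e^{i\phi}\cos\theta)G$ have the same coefficients at these indices. Moreover,
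\[
|1-e^{i\phi}\cos\theta|^2=1-2\cos\theta\cos\phi+\cos^2\theta<q^2 .
\]
Parseval's identity gives $\sum_{j>t}g_j^2<q^2\sum_jg_j^2$, which is (\ref{angle}).
\end{proof}

\section{Main Results}\label{sec3}
For $0<b<\beta$, we introduce the algorithm
\begin{equation}\label{frac}
x(t)=x(0)-\frac16\sum_{k=1}^t\binom{k+b}{k}u(t-k).
\end{equation}
Its transfer function from $-u$ to $x$ is $(\Delta^{-1-b}-1)/6$, an integrator of order $1+b$. It stores all past gradients and does not use $V$.

\begin{theorem}\label{th1}
Let $L>m>0$ and $N\ge1$.
\begin{enumerate}
\item Let $n\ge3N$. For every deterministic first-order algorithm started at $x(0)=0$, there is an $f\in\mathscr G_{m,L}$ on $\mathbb R^n$, with $\|a\|=V$ and with $C$ a polytope containing $0$, such that
\[
d(t)\ge\sqrt{2\beta}\,V(2N)^{-\beta}\quad\text{for all }1\le t\le N .
\]
\item For $0<b<\beta$, every $n$, every $f\in\mathscr G_{m,L}$ and every $x(0)$, the algorithm (\ref{frac}) satisfies
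\[
\varepsilon_N\le\frac{6\|a\|N^{-b}}{\mu\sqrt{1-2b}}
+\sqrt{\frac{6d(0)(d(0)+\|a\|)}{\mu N}},
\]
where $\mu=\cos\pi b-q>0$.
\end{enumerate}
Consequently,
\begin{equation}\label{EN}
\frac{\sqrt{2\beta}}{2^\beta}\le\frac{E_N}{VN^{-\beta}}\le\frac{5(\kappa+1)(2+\ln N)}{\sqrt{1-2\beta}} .
\end{equation}
\end{theorem}

\begin{theorem}\label{th2}
Let $L>m>0$, $r\ge1$ and $\Gamma=1+\ln\frac1{2\beta(1-2\beta)}$. Then
\begin{equation}\label{Sr}
\tfrac12Ve^{-8\Gamma\beta r}\le S_r\le6(\kappa+1)Ve^{-\beta(r-1)/8}.
\end{equation}
Every linear recursion with a double integrator has infinite worst-case steady-state error. This statement and the lower bound in (\ref{Sr}) remain true if one allows only $n=2$ and sets $C$ that are points or disks.
\end{theorem}

\begin{remark}
We have $\beta=\frac2\pi\arctan(\kappa^{-1/2})$. For fixed $\kappa$, the number of steps needed for a dimension-free guarantee $\varepsilon_N\le\epsilon$ is thus $(V/\epsilon)^{1/\beta+o(1)}$ as $\epsilon\to0$. The exponent $1/\beta$ grows like $\frac\pi2\sqrt\kappa$ for large $\kappa$.
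\end{remark}

\begin{remark}
Theorem \ref{th2} needs $L>m$. If $L=m$, then (\ref{source}) reads $z(t+1)=2p(t)-p(t-1)$, that is, $\Delta p(t)=\Delta p(t+1)+y(t+1)$. By (\ref{proj}), $\|\Delta p(t)\|^2\ge\|\Delta p(t+1)\|^2+d(t+1)^2$, so $\sum_td(t)^2<\infty$ for every convex $C$.
\end{remark}

Both upper bounds come from algorithms of the form
\begin{equation}\label{general}
x=\xi-\frac16\Big(\frac1{\Delta\Psi}-1\Big)u,\qquad
\Psi=1-\sum_{k\ge1}c_k\zeta^k,
\end{equation}
where the sequence $\xi$ accounts for the initial conditions. We require two properties of $\Psi$, for some $0<b<\beta$.

\begin{property}\label{prop1}
$c_1\ge c_2\ge\dots\ge0$ and $\sum_kc_k\le1$.
\end{property}
\begin{property}\label{prop2}
The Taylor coefficients of $1/\Psi$ are square summable. For $|\zeta|=1$, $\zeta\ne1$, we have $\Psi(\zeta)\ne0$ and $|\arg\Psi(\zeta)|\le\pi b/2$.
\end{property}

Property \ref{prop1} makes $\Psi$ a multiplier for the projection onto $C$.

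\begin{lemma}\label{lem:passive}
If Property \ref{prop1} holds and $\lambda=\Psi y$, then
$\sum_{t=1}^N\lambda(t)^T\Delta p(t)\ge0$ for every $N$.
\end{lemma}
\begin{proof}
Put $\pi_{s,k}=y(s)^T(p(s+k)-p(s))$, which is nonpositive by (\ref{proj}). The sum equals
\[
\sum_{t=1}^Ny(t)^T\Delta p(t)-\sum_{s=0}^{N-1}\sum_{k=1}^{N-s}c_k(\pi_{s,k}-\pi_{s,k-1}).
\]
Each term of the first sum is nonnegative by (\ref{proj}). Since $\pi_{s,0}=0$, summation by parts turns the inner sum into
\[
c_{N-s}\pi_{s,N-s}+\sum_{k=1}^{N-s-1}(c_k-c_{k+1})\pi_{s,k},
\]
which is nonpositive.
\end{proof}

Property \ref{prop2} leaves enough phase margin to absorb the uncertainty in (\ref{disk}).

\begin{lemma}\label{lem:upper}
Let $f\in\mathscr G_{m,L}$, let $\Psi$ have Properties \ref{prop1} and \ref{prop2}, and let (\ref{general}) hold with $X=(\sum_{t\ge1}\|\Delta\xi(t)\|^2)^{1/2}<\infty$. Put $\mu=\cos\pi b-q$ and $\sigma_k=1-\sum_{j=1}^kc_j$. Then
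\begin{equation}\label{upper}
\varepsilon_N\le\frac{6\|a\|}\mu\Big(\frac1N\sum_{k=0}^{N-1}\sigma_k^2\Big)^{1/2}+\frac R{\sqrt N},
\end{equation}
where $R=12X/\mu+\big(6d(0)(d(0)+\|a\|+2X)/\mu\big)^{1/2}$.
\end{lemma}
\begin{proof}
Let $D=\sqrt N\varepsilon_N$ and $\lambda=\Psi y$. We bound
\[
J=\sum_{t=0}^N\lambda(t)^Tv(t),\qquad v=\Psi^{-1}u+\Delta(6y-u),
\]
from both sides.

\textbf{Step 1: upper bound.} We have $\lambda(0)=y(0)$ and $v(0)=6y(0)$. For $t\ge1$, (\ref{general}) and the identity $x(t)-y(t)=p(t)+at$ give
\[
v(t)=6\big(\Delta\xi(t)-a-\Delta p(t)\big).
\]
Also, $0\le\sigma_k\le1$ and
\[
\sum_{t=1}^N\lambda(t)=\sum_{s=1}^N\sigma_{N-s}y(s)-(1-\sigma_N)y(0).
\]
The absolute values of the coefficients of $\Psi$ sum to at most $2$, so $(\sum_{t\le N}\|\lambda(t)\|^2)^{1/2}\le2(D+d(0))$. Lemma \ref{lem:passive} and the Cauchy--Schwarz inequality now yield
\begin{align}\label{Jup}
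J\le{}&6d(0)\big(d(0)+\|a\|+2X\big)\nonumber\\
&+6D\Big(\|a\|\Big(\sum_{k<N}\sigma_k^2\Big)^{1/2}+2X\Big).
\end{align}

\textbf{Step 2: lower bound.} Define
\[
\Lambda=\sum_{t=0}^N\lambda(t)\zeta^t,\qquad W=\sum_{t=0}^N\big(u(t)-y(t)\big)\zeta^t,
\]
and $F=\Lambda/\Psi$. Then $F$ lies in the Hardy space $H^2$, and its coefficients of index $t\le N$ are $y(t)$. Therefore, using (\ref{disk}),
\begin{equation}\label{FW}
\int\|F\|^2\ge D^2,\qquad\int\|W\|^2\le q^2\int\|F\|^2 .
\end{equation}
The function $(F+W)/\Psi+\Delta(5F-W)$ lies in $H^1$, and its coefficients of index $t\le N$ are $v(t)$. Pairing it with the polynomial $\Lambda=\Psi F$ gives
\begin{equation}\label{Jfreq}
J=\re\int\Big[(U+5M)\|F\|^2+(U-M)F^*W\Big],
\end{equation}
where $U=\overline\Psi/\Psi$ and $M=\overline\Psi\Delta$. By Property \ref{prop2}, $\re U\ge\cos\pi b$ almost everywhere. On the unit circle,
\[
\overline M=(1-\zeta^{-1})+\sum_{k\ge1}(c_k-c_{k+1})(1-\zeta^k),
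\]
so $\re M\ge\re\Delta=|\Delta|^2/2$. Property \ref{prop1} also gives $|\Psi|\le2$ and $\re\Psi\ge0$. Hence $|\Psi\Delta|^2\le8\re M$ and
$\re(\Psi\Delta)+\re M=2\re\Psi\re\Delta\ge0$. It follows that
\[
|U-M|^2=|1-\Psi\Delta|^2\le1+10\re M,
\]
and therefore
\[
|(U-M)F^*W|\le\frac q2(1+10\re M)\|F\|^2+\frac{\|W\|^2}{2q}.
\]
We insert this into (\ref{Jfreq}) and use (\ref{FW}) to obtain
\begin{equation}\label{Jlow}
J\ge\int\big(\mu+5(1-q)\re M\big)\|F\|^2\ge\mu D^2 .
\end{equation}

Finally, $D^2\le k_1D+k_0$ with $k_0,k_1\ge0$ implies $D\le k_1+\sqrt{k_0}$. Thus (\ref{Jup}) and (\ref{Jlow}) give (\ref{upper}).
\end{proof}

We use one fractional and one rational choice of $\Psi$.

\begin{lemma}\label{lem:psi}
\begin{enumerate}
\item For $0<b<\beta$, the function $\Psi=\Delta^b$ has Properties \ref{prop1} and \ref{prop2}, and $\sigma_k\le(k+1)^{-b}$.
\item Let $\delta=\beta/8$, $\rho_j=1-2^{-j}$ and $\rho_j'=1-2^{-j}e^{-\delta}$. Then
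\begin{equation}\label{rational}
\Psi=\prod_{j=1}^{r-1}\frac{1-\rho_j'\zeta}{1-\rho_j\zeta}
\end{equation}
has Properties \ref{prop1} and \ref{prop2} with $b=\beta/2$, and $\sigma_k\to e^{-\delta(r-1)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) Here $c_1=b$, $c_{k+1}=c_k(k-b)/(k+1)$ and $\sum_kc_k=1$. The coefficients of $\Delta^{-b}$ are $O(k^{b-1})$ with $b<\frac12$, and $|\arg\Delta|<\pi/2$. Moreover,
\[
\sigma_k=\prod_{j=1}^k\Big(1-\frac bj\Big)\le\prod_{j=1}^k\Big(1+\frac1j\Big)^{-b}=(k+1)^{-b}.
\]

2) We have $\rho_j<\rho_j'<\rho_{j+1}$. Partial fractions in $\zeta^{-1}$ give $\Psi=1-\sum_j\alpha_j\zeta/(1-\rho_j\zeta)$, where
\[
\alpha_j=(\rho_j'-\rho_j)\prod_{i\ne j}\frac{\rho_j-\rho_i'}{\rho_j-\rho_i}>0 .
\]
So $c_k=\sum_j\alpha_j\rho_j^{k-1}$ is nonnegative and nonincreasing, and $\sigma_k\to\Psi(1)=e^{-\delta(r-1)}>0$. This proves Property \ref{prop1}.

The coefficients of $1/\Psi$ decay geometrically. To bound the phase, write
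\[
\log\Psi=-\int_0^\delta\sum_j\frac{w_j\zeta}{1-(1-w_j)\zeta}\,ds,\qquad w_j=2^{-j}e^{-s}.
\]
Let $|\zeta|=1$ and $l=|\Delta|/\sqrt2>0$. Since $w_j\le\frac12$ and $|\im\zeta|\le|\Delta|$, the imaginary part of the $j$th term has modulus
\[
\frac{w_j|\im\zeta|}{w_j^2+(1-w_j)|\Delta|^2}\le\sqrt2\min\Big\{\frac{w_j}l,\frac l{w_j}\Big\}.
\]
The $w_j$ form a geometric sequence of ratio $\frac12$, so these minima sum to at most $4$. Hence $|\arg\Psi|\le4\sqrt2\,\delta<\pi\beta/4$.
\end{proof}

We turn to the lower bounds. The first uses a polyhedron whose faces reach the iterates one at a time. Let $\bar a\in\mathbb R^{2N}$ have all entries equal to $-V/\sqrt{2N}$. For $1\le s\le N$, let $\nu_s\in\mathbb R^{2N}$ have $j$th entry $h_{j-s}$ for $j\ge s$, and $0$ for $j<s$. Put $v_s=-\nu_s^T\bar a>0$ and
\[
K=\{z\in\mathbb R^{2N}:\ \nu_s^Tz\le(s-1)v_s,\ 1\le s\le N\}.
\]
Note that $0\in K$ and $\|\bar a\|=V$.

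\begin{lemma}\label{lem:poly}
Let $1\le t\le N$, and let $\bar x\in\mathbb R^{2N}$ satisfy $\bar x_j=0$ for $j\ge t$. Put $\bar z=\bar x-t\bar a$ and $\bar y=\bar z-P_K\bar z$. Let $\bar u$ be obtained from $\bar y$ by setting its entries of index $j>t$ to zero. Then
\[
\|\bar y\|\ge\sqrt{2\beta}\,V(2N)^{-\beta},\qquad\|\bar u-\bar y\|<q\|\bar y\| .
\]
\end{lemma}
\begin{proof}
For $s\ge t$ we have $\nu_s^T\bar z=tv_s$. The $t$th constraint is therefore violated by $v_t$, and $\|\bar y\|\ge v_t/\|\nu_t\|$. Since $1+\tau/k\ge(1+1/k)^\tau$,
\[
\frac{\sqrt{2N}}Vv_t\ge\sum_{k=0}^Nh_k=\prod_{k=1}^N\Big(1+\frac\tau k\Big)\ge N^\tau .
\]
Since $|1-e^{i\omega}|\ge2\omega/\pi$ on $[0,\pi]$,
\[
\|\nu_t\|^2\le\int|\Delta|^{-2\tau}\le\frac{2^{-2\tau}}{1-2\tau}.
\]
As $\tau=\frac12-\beta$, the first inequality follows.

Next, project $\bar z$ onto the polyhedron defined by the constraints $s\le t$ alone. The projection has the form $\bar z-\sum_{s\le t}\lambda_s\nu_s$ with $\lambda_s\ge0$. All the vectors $\nu_s$ have nonnegative entries. So, for $t<k\le N$,
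\[
\nu_k^T\Big(\bar z-\sum_{s\le t}\lambda_s\nu_s\Big)\le tv_k\le(k-1)v_k .
\]
This projection thus lies in $K$ and equals $P_K\bar z$. Hence $\bar y=\sum_{s\le t}\lambda_s\nu_s$ with $\lambda\ne0$. In other words, $\bar y$ consists of the entries $1,\dots,2N$ of $g=\Delta^{-\tau}\lambda$. Inequality (\ref{angle}) remains true when the terms with $j>2N$ are removed from its left side. This gives the second inequality.
\end{proof}

For linear recursions, periodic orbits around a disk restrict the phase of the return difference $H=(A+B)/A$.

\begin{lemma}\label{lem:phase}
Suppose that the steady-state error of (\ref{lin}) is bounded over all initial conditions and all $f\in\mathscr G_{m,L}$ with $n=2$, $a=0$ and $C$ a point or a disk. Then $A+B$ has no zeros in $|\zeta|\le1$. In $|\zeta|<1$, the function $H$ has no zeros or poles, and $|\arg H|\le\pi-\theta$.
\end{lemma}
\begin{proof}
Replacing $\tilde f(z)$ by $k^2\tilde f(z/k)$ and $x$ by $kx$ multiplies the error by any $k>0$. The steady-state error must therefore be zero for all the costs in the statement.

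Identify $\mathbb R^2$ with $\mathbb C$. For $\tilde f(z)=(m+L)|z|^2/4$ we have $u=x$. A zero $\zeta_0$ of $A+B$ with $|\zeta_0|\le1$ is nonzero, and it would give the trajectory $x(t)=\zeta_0^{-t}$ with $d(t)\ge1$. This proves the first claim.

Let $\Omega=\{\eta\ne0:|\arg(-\eta)|<\theta\}$. Suppose that $H(\zeta_0)\in\Omega$ for some $|\zeta_0|=1$. Since $\Omega$ is open, we may take $\zeta_0$ to be a root of unity. Put
\[
g=1-H(\zeta_0)=-B(\zeta_0)/A(\zeta_0).
\]
Then $\re g>1$ and $|\arg g|<\theta$. The periodic sequences $x(t)=\zeta_0^{-t}$ and $u(t)=x(t)/g$ satisfy (\ref{lin}). Let $C$ be the disk of radius $1-1/\re g$ centered at $0$. Then $y(t)=x(t)/\re g$, and
\begin{equation}\label{cycle}
\frac{|u(t)-y(t)|}{|y(t)|}=\Big|\frac{\re g}g-1\Big|=|\sin\arg g|<q .
\end{equation}
The orbit is finite, so Lemma \ref{lem:interp} provides a cost which produces it. Its error is $1/\re g>0$ at every step, a contradiction.

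It follows that $A+B-\eta A$ has no zeros on the unit circle for any $\eta$ in the connected set $\Omega\cup\{0\}$. By the argument principle, its number of zeros in the open disk does not depend on such $\eta$. This number is zero for $\eta=0$, so $H$ omits $\Omega\cup\{0\}$ in the open disk. It has no pole there either, because near a pole it would take all sufficiently large values.
\end{proof}

These lemmas now yield the two theorems.

\textit{Proof of Theorem \ref{th1}}:
1) We choose the answers given to the algorithm together with orthonormal vectors $o_1,\dots,o_{2N}\in\mathbb R^n$. At $t=0$, we return value and gradient zero. At time $1\le t\le N$, having received $x(t)$, we choose a unit vector $o_t$ orthogonal to $x(1),\dots,x(t)$ and to $o_1,\dots,o_{t-1}$. We apply Lemma \ref{lem:poly} to the vector $\bar x(t)$ with entries $o_j^Tx(t)$ for $j<t$, and $0$ for $j\ge t$. With the resulting $\bar y(t)$ and $\bar u(t)$, we return the value and gradient
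\[
\tfrac{m+L}4\|\bar y(t)\|^2,\qquad\tfrac{m+L}2\sum_{j\le t}\bar u_j(t)\,o_j .
\]
These involve only vectors that have already been chosen. After time $N$, we choose $o_{N+1},\dots,o_{2N}$ orthogonal to $x(1),\dots,x(N)$ and to the earlier $o_j$. This is possible because $n\ge3N$.

Let $O$ be the matrix with columns $o_j$, and put $a=O\bar a$ and $C'=\{z:O^Tz\in K\}$. By construction, $O^Tx(t)=\bar x(t)$. Hence
\[
z(t)-P_{C'}z(t)=O\bar y(t),\qquad1\le t\le N .
\]
Let $C\subset C'$ be the convex hull of $0$ and the points $P_{C'}z(t)$. Then $P_Cz(t)=P_{C'}z(t)$. The points $z(t)$ are distinct, since $o_{2N}^Tz(t)=tV/\sqrt{2N}$. By Lemmas \ref{lem:poly} and \ref{lem:interp}, some $f\in\mathscr G_{m,L}$ with these $a$ and $C$ agrees with all our answers. The algorithm is deterministic, so it produces the same iterates on $f$. Thus $d(t)=\|\bar y(t)\|$, and Lemma \ref{lem:poly} gives the bound.

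2) Algorithm (\ref{frac}) is (\ref{general}) with $\Psi=\Delta^b$ and $\xi(t)=x(0)$, so $X=0$. By Lemma \ref{lem:psi}, $\sum_{k<N}\sigma_k^2\le N^{1-2b}/(1-2b)$. The claim follows from Lemma \ref{lem:upper}.

The lower bound in (\ref{EN}) follows from part 1). For the upper bound, put $\ell=2+\ln N$ and $b=\beta(1-1/\ell)$. Then $N^{-b}\le\sqrt e\,N^{-\beta}$. Concavity of the cosine on $[0,\pi/2]$ gives
\begin{equation}\label{margin}
\mu=\cos\pi b-\cos\pi\beta\ge\frac{1-q}\ell=\frac2{(\kappa+1)\ell}.
\end{equation}
We apply part 2) with $d(0)=0$ and use $3\sqrt e<5$. $\hfill\blacksquare$

\textit{Proof of Theorem \ref{th2}}:
For the upper bound, take $\Psi$ from (\ref{rational}) and set
\[
A=\Delta\prod_{j=1}^{r-1}(1-\rho_j'\zeta),\qquad
6B=\prod_{j=1}^{r-1}(1-\rho_j\zeta)-A .
\]
For any initial conditions, $Ax+Bu$ is finitely supported. So (\ref{general}) holds with $\xi=A^{-1}(Ax+Bu)$, and $\Delta\xi$ decays geometrically. Inequality (\ref{margin}) with $\ell=2$ gives $\mu\ge1/(\kappa+1)$ for $b=\beta/2$. Letting $N\to\infty$ in (\ref{upper}) and using Lemma \ref{lem:psi} proves the upper bound in (\ref{Sr}).

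Now consider any recursion whose worst-case steady-state error is finite over points and disks in the plane. Define
\[
\hat H(s)=H\Big(\frac{1-s}{1+s}\Big),\qquad\varphi(s)=-\frac{s\hat H'(s)}{\hat H(s)} .
\]
By Lemma \ref{lem:phase}, $\hat H$ has no zeros or poles in $\re s>0$. Since $\hat H(1)=1$, it is positive for $s>0$. As $\pi-\theta=(1+2\beta)\pi/2$, the function $Y=\hat H^{1/(1+2\beta)}$ maps the right half-plane into itself. The Schwarz--Pick lemma gives $s|Y'(s)|\le Y(s)$ for $s>0$. Hence
\begin{equation}\label{slope}
\varphi(s)\le1+2\beta<2,\qquad s>0 .
\end{equation}
Because $(A+B)(1)\ne0$, the limit of $\varphi(s)$ as $s\to0$ is the multiplicity of $1$ as a zero of $A$. Thus (\ref{slope}) excludes a double integrator.

Take $\tilde f(z)=(m+L)|z|^2/4$ and $\|a\|=V$. Then $u=z$, and (\ref{lin}) becomes
\[
\big((A+B)z\big)(t)=\big(A'(1)-A(1)t\big)a .
\]
If $A(1)\ne0$, this equation has a linearly growing solution, contrary to our assumption. So $A$ has a simple zero at $1$, and $z(t)=A'(1)a/B(1)$ is a solution. Its error is $V/(2Q)$, where
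\[
Q=-\frac{B(1)}{2A'(1)}=\lim_{s\to0}s\hat H(s)>0 .
\]
Integrating the derivative of $\ln(s\hat H(s))$ gives
\begin{equation}\label{lnQ}
\ln Q=\int_0^1\big(\varphi(s)-1\big)\frac{ds}s .
\end{equation}

It remains to bound this integral. Let $\omega_1,\dots,\omega_k$ be the nonzero finite zeros and poles of $\hat H$, counted with multiplicity, so that $k\le2r$. Then $\varphi(s)$ is an integer plus $\sum_i\pm s/(s-\omega_i)$. Since $\re\omega_i\le0$, we have $|s-\omega_i|\ge\max\{s,|\omega_i|\}$. So $s/(s-\omega_i)$ lies within
\[
\epsilon_i(s)=\min\{s/|\omega_i|,\,|\omega_i|/s\}
\]
of $0$ or $1$, and $\dist(\varphi(s),\mathbb Z)\le\sum_i\epsilon_i(s)$. Whenever $\varphi>1$, inequality (\ref{slope}) gives
\[
\dist(\varphi,\mathbb Z)=\min\{\varphi-1,2-\varphi\}\ge(1-2\beta)(\varphi-1).
\]
Together with $\varphi-1\le2\beta$, this shows that for all $s>0$,
\[
\varphi(s)-1\le\sum_{i=1}^k\min\Big\{2\beta,\frac{\epsilon_i(s)}{1-2\beta}\Big\}.
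\]
The integral of each term over $(0,\infty)$ with respect to $ds/s$ is
\[
\int_{-\infty}^\infty\min\Big\{2\beta,\frac{e^{-|w|}}{1-2\beta}\Big\}dw=4\beta\Gamma .
\]
By (\ref{lnQ}), $\ln Q\le8\Gamma\beta r$. This proves the lower bound in (\ref{Sr}). $\hfill\blacksquare$

\section{Illustrative Example}\label{sec4}
Let $m=1$ and $L=3$, so that $q=\frac12$ and $\beta=\frac13$. With a unique optimal point, algorithm (\ref{source}) converges with rate $1/\sqrt2$. With a convex optimal set, Theorem \ref{th1} gives
\[
0.64\,VN^{-1/3}\le E_N\le35(2+\ln N)\,VN^{-1/3}.
\]

The failure of (\ref{source}) can be seen explicitly. In this case $A=\Delta^2$ and $B=\frac43\zeta-\zeta^2$. Take $\omega=\pi/18$ and $\zeta_0=e^{-i\omega}$, so that
\[
g=-\frac{B(\zeta_0)}{A(\zeta_0)}=\frac{4-3e^{-i\omega}}{6(1-\cos\omega)} .
\]
The quantities in (\ref{cycle}) are
\begin{align*}
|\sin\arg g|&=\frac{3\sin\omega}{\sqrt{25-24\cos\omega}}\approx0.446<q,\\
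\frac1{\re g}&=\frac{6(1-\cos\omega)}{4-3\cos\omega}\approx0.087 .
\end{align*}
Lemma \ref{lem:interp} gives a function $\tilde f$, minimized on a disk of radius approximately $0.913$, for which $z(t)=e^{i\omega t}$ is an orbit of period $36$.

The double integrator annihilates ramps. Hence $x(t)=e^{i\omega t}+at$ is a trajectory of (\ref{source}) on $\tilde f(x-at)$ for every $a$. With $a=1-e^{i\omega}$, it starts from rest, since $x(1)=x(0)$. Its error then remains at approximately $0.087$, about $\|a\|/2$, for all time. On the same cost, algorithm (\ref{frac}) with $b=\frac14$ has $\varepsilon_N=O(N^{-1/4})$ from every initial point.

\section{CONCLUSIONS}\label{sec5}
The geometric tracking result of \cite{WPUS} does not extend to convex optimal sets for any $\kappa>1$. For deterministic first-order algorithms, the optimal dimension-free exponent of the root mean square error is $\frac1\pi\arccos\frac{\kappa-1}{\kappa+1}$, and fractional integrators approach it. For fixed $\kappa$, a linear recursion with scalar coefficients needs order $\Theta(\log(V/\epsilon))$ to guarantee a steady-state error $\epsilon$ from all initial conditions.

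We have not determined whether the logarithm in (\ref{EN}) is necessary. The lower bound in Theorem \ref{th1} does not cover randomized algorithms or horizons longer than $n/3$, and our upper bounds do not assert that $d(t)\to0$ pointwise.

\end{document}
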